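\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem,float}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\begin{frontmatter}

\title{The maximum number of stable matchings in Student Project Allocation with shared projects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Student Project Allocation problem with lecturer preferences over students ({\sc spa-s}), every project belongs to one lecturer. We allow up to $k$ lecturers to share a project. Preferences are strict, an offer from any one of these lecturers admits a student to the project, and each lecturer counts the students who accept his offers against his own capacities. The stable matchings still form a lattice, and we determine its maximum size for $n\ge2$ students and $k\ge4$, up to a constant factor in the base. For lecturers who have a ranking and capacities, as in {\sc spa-s}, the maximum is $\Theta(\min\{\log\log k,\log n\})^n$. For lecturers who have a substitutable, consistent choice function and at most one project for each student, it is $\Theta(\min\{\log k,\log n\})^n$. Thus the simply exponential bound for the Stable Marriage problem fails under unrestricted sharing, even if all capacities are one. In both classes, however, the base never grows faster than $\log n$, whatever the numbers of projects and lecturers. The proofs do not use rotations.
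\end{abstract}

\end{frontmatter}

\section{Introduction}

\noindent Matching problems under preferences arise whenever a central scheme allocates applicants to posts, such as doctors to hospitals or students to dissertation projects. The usual requirement is \emph{stability}: no applicant should prefer a post that is willing to take her. Stability rarely singles out one allocation, and much of the theory describes the choice that it leaves.

\medskip
\noindent Gale and Shapley \cite{GS} proved that stable matchings exist in the Stable Marriage problem ({\sc sm}) and in its many-to-one version, the Hospital Residents problem. Knuth \cite{Knuth} recorded Conway's observation that the stable matchings of an {\sc sm} instance form a distributive lattice, and he asked how large this lattice can be. Karlin, Oveis Gharan and Weber \cite{KOW} showed that it has $2^{O(n)}$ elements when there are $n$ agents on each side. In other words, stability leaves only a bounded number of bits of choice per agent.

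\medskip
\noindent The \emph{Student Project Allocation problem with lecturer preferences over students} ({\sc spa-s}) was introduced by Abraham, Irving and Manlove \cite{AIM}. Here students rank projects, lecturers rank students, and projects and lecturers both have capacities. Ayegba, Olaosebikan and Manlove \cite{AOM} show that the stable matchings again form a distributive lattice. They emphasise that the model has three types of agents, and that a student can change project without changing lecturer.

\medskip
\noindent Having separated projects from lecturers, it is natural to allow the opposite as well: the same project may be available from several lecturers. The {\sc spa-s} model excludes this, since the lecturers' sets of projects must be disjoint. In this paper we remove that assumption and answer Knuth's question for the resulting model, up to a constant factor in the base.

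\subsection{Related work}

\noindent For {\sc sm}, the instances of Irving and Leather \cite{IL} have roughly $2.28^n$ stable matchings. The upper bound of \cite{KOW} was lowered to $O(3.55^n)$ by Palmer and P\'alv\"olgyi \cite{PP} and to $2.999^n$ by Kawarabayashi, Wada and Yoneda \cite{KWY}; see also the one-sided entropy encoding in \cite{OneSided}. The proofs in \cite{KOW,PP,KWY} rely on rotations, and hence on distributivity. A counterpart of rotations for {\sc spa-s} is developed in \cite{Meta}.

\medskip
\noindent For substitutable and consistent choice functions, Blair \cite{Blair} proved that stable matchings form a lattice, which need not be distributive. Fleiner \cite{Fleiner} derived such results from Tarski's fixed point theorem. En and Faenza \cite{EF} showed that every finite lattice occurs in many-to-many markets. These results concern the shape of the lattice, whereas we ask for its size in terms of the number of students alone.

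\medskip
\noindent Our form of sharing should be distinguished from common quotas \cite{BFIM}. There a student must fit within \emph{all} the quotas that cover a post, and overlapping quotas can destroy existence. In our model \emph{one} willing lecturer suffices.

\subsection{Our contributions}

\noindent We consider two kinds of lecturers, defined in Section~\ref{sect:prelim}. A \emph{quota lecturer} behaves as in {\sc spa-s}: he has a ranking of students, an overall capacity, and his own capacity for each of his projects. A \emph{substitutable lecturer} has at most one project for each student, and selects students by a substitutable and consistent choice function.

\medskip
\noindent Consider instances with $n$ students, strict preferences and at most $k$ lecturers per project. Let $Q(n,k)$ be the maximum number of stable matchings when all lecturers are quota lecturers, and let $S(n,k)$ be the maximum when all are substitutable. Our main result (Theorem~\ref{thm:main}) is that, for all $n\ge2$ and $k\ge4$,
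\[
\begin{aligned}
Q(n,k)^{1/n}&=\Theta(\min\{\log\log k,\ \log n\}),\\
S(n,k)^{1/n}&=\Theta(\min\{\log k,\ \log n\}),
\end{aligned}
\]
with absolute implied constants. The lower bound on $Q(n,k)$ uses instances in which every capacity is one. They differ from ordinary {\sc spa-s} instances only in that the lecturers' sets of projects overlap.

\medskip
\noindent The lower bounds come from a recursive construction, in which a few parity constraints let a lecturer infer the assignment of some students from the refusals of others. For the upper bounds, the main step is to show that a small set of refused offers certifies a stable matching. We combine this with two known techniques. One is the set-pair method of Bollob\'as \cite{Bollobas}, in the form due to Tuza \cite{Tuza}. The other is encoding in a random order \cite{PPZ,Radha}, which was brought to {\sc sm} in \cite{PP}. We do not optimise constants, and we do not improve the known bounds for {\sc sm} itself.

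\subsection{Structure of the paper}

\noindent Section~\ref{sect:prelim} defines the model and relates it to {\sc spa-s}. Section~\ref{sect:structure} develops the structural and counting lemmas. Section~\ref{sect:upper} proves three upper bounds, and Section~\ref{sect:lower} shows that they are tight. Section~\ref{sect:conclusion} lists open problems.

\section{Preliminary Definitions}
\label{sect:prelim}

\noindent Section~\ref{sect:model} describes lecturers by the offers that they make, which lets us treat both kinds together. Section~\ref{sect:kinds} defines the two kinds, and Section~\ref{sect:dominance} treats the dominance relation. Throughout, $\log$ has base $2$ and $\ln$ has base $e$.

\subsection{The model with shared projects}
\label{sect:model}

\noindent An instance has $n$ students and finitely many projects and lecturers. Each student ranks her acceptable projects in strict order, and prefers each of them to being unassigned. A \emph{pair} $(s,p)$ always consists of a student $s$ and a project $p$ acceptable to her. An \emph{assignment} $M$ is a set of pairs with at most one pair for each student, and $M(s)$ denotes the project of $s$, if any. We say that $M$ \emph{dominates} $(s,p)$ if $M(s)=p$ or $s$ prefers $M(s)$ to $p$. It dominates an assignment $y$ if it dominates every pair of $y$.

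\medskip
\noindent Each lecturer $l$ has a set $P_l$ of projects. The instance is \emph{$k$-shared} if no project lies in more than $k$ of these sets.

\begin{definition}[Offer rule]
The \emph{offer rule} of $l$ is a deterministic procedure that offers pairs $(s,p)$ with $p\in P_l$, one at a time. Each offer is accepted or refused. The next offer, or the decision to stop, depends only on the answers that $l$ has received. No student receives two offers from $l$ in one run. In the run \emph{against} a set $A$ of pairs, an offer is accepted if and only if it lies in $A$.
\end{definition}

\begin{definition}[Stable matching]
\label{def:stable}
An assignment $M$ \emph{respects} $l$ if it dominates every offer that $l$ makes against $M$. It is a \emph{stable matching} if it respects every lecturer, and every pair of $M$ is offered against $M$ by at least one lecturer.
\end{definition}

\noindent Thus $M$ is stable when every student holds her best offer, and is unassigned if she has none. An offer that $M$ does not dominate is a blocking pair. If several lecturers offer $M(s)$ to $s$, then she accepts all of these offers, and we may regard the lecturers as her joint supervisors. We write $\mathcal M$ for the set of stable matchings.

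\subsection{Two kinds of lecturers}
\label{sect:kinds}

\noindent\textbf{Quota lecturers.} A quota lecturer $l$ has a strict ranking of some of the students, a capacity $d_l\ge1$, and a capacity $c_{l,p}\ge1$ for each $p\in P_l$. He visits the students in the order of his ranking. A project $p\in P_l$ is \emph{open} at $s$ if, before he visits $s$, fewer than $d_l$ of his offers have been accepted in total and fewer than $c_{l,p}$ of his offers of $p$ have been accepted. He offers $s$ her best acceptable open project, if there is one.

\begin{proposition}
For an instance of {\sc spa-s}, viewed as a $1$-shared instance with quota lecturers, Definition~\ref{def:stable} gives the usual stable matchings.
\end{proposition}

\begin{proof}
Let $M$ obey all capacities, and write $M(p)$ and $M(l)$ for the students assigned to $p$ and to the projects of $l$. Suppose that $s$ prefers $p\in P_l$ to her assignment. By definition \cite{AIM,AOM}, $(s,p)$ blocks $M$ in the following cases:
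\begin{enumerate}[label=(\roman*)]
\item $p$ is undersubscribed, and $l$ is undersubscribed, or $s\in M(l)$, or $l$ prefers $s$ to a student of $M(l)$;
\item $p$ is full, and $l$ prefers $s$ to a student of $M(p)$.
\end{enumerate}
Equivalently, fewer than $c_{l,p}$ students of $M(p)$ and fewer than $d_l$ students of $M(l)$ are ranked above $s$.

Suppose that $M$ has no blocking pair. We claim that the students who accept an offer from $l$ are exactly those in $M(l)$. If this holds above $s$, then no project that $s$ prefers to her assignment is open at $s$, while $M(s)$ is open if it lies in $P_l$. So the claim holds at $s$ as well, and $M$ satisfies Definition~\ref{def:stable}.

Conversely, let $M$ satisfy Definition~\ref{def:stable}. Every pair of $M$ is an accepted offer of its unique lecturer, so $M$ obeys all capacities. No student prefers an open project to her assignment, so no pair blocks $M$.
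\end{proof}

\noindent\textbf{Substitutable lecturers.} A substitutable lecturer $l$ has a set $E_l$ of pairs with projects in $P_l$, at most one for each student. He also has a choice function $C$, with $C(X)\subseteq X$ for $X\subseteq E_l$, which is
\begin{itemize}
\item \emph{substitutable}: if $Y\subseteq X$, then $C(X)\cap Y\subseteq C(Y)$; and
\item \emph{consistent}: if $C(X)\subseteq Y\subseteq X$, then $C(Y)=C(X)$.
\end{itemize}

\noindent We use the representation of Aizerman and Malishevski \cite{AM}. Given a family of ordered lists of distinct pairs from $E_l$, let $C(X)$ consist of the first member of $X$ in each list that meets $X$. This function is substitutable and consistent, and every substitutable and consistent function arises in this way. Indeed, take all lists $e_1,\dots,e_j$ in which $e_i\in C(E_l\setminus\{e_1,\dots,e_{i-1}\})$ for each $i$. The first member of $X$ in such a list lies in $C(X)$, by substitutability. Conversely, start from $Z=E_l$ and repeatedly delete an element of $C(Z)\setminus X$. At the end $C(Z)=C(X)$, by consistency, so any element of $C(X)$ can be appended to the list of deleted pairs.

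\medskip
\noindent The offer rule of $l$ follows each list up to its first accepted pair, reusing the answer to any pair that has already been offered. Hence $l$ offers $e\in E_l$ against $M$ exactly when $e\in C((M\cap E_l)\cup\{e\})$. Without sharing, Definition~\ref{def:stable} is therefore ordinary pairwise stability.

\subsubsection{Example.}

\noindent Figure~\ref{fig:example} shows a $2$-shared instance with quota lecturers, in which all capacities are one. Let $\alpha=\{s_1,s_2\}$, $\beta=\{s_3,s_4\}$ and $\gamma=\{s_5,s_6\}$.

\begin{figure}[H]
\centering\small
\begin{tabular}{lll}
\hline
\textbf{Students' preferences}&\textbf{Lecturers' preferences}&\textbf{Offers}\\
\hline
$s_1$: $q_1\ p_1$&$l_1$: $s_1\ s_2$&$p_1,q_2$\\
$s_2$: $q_2\ p_2$&$l_2$: $s_2\ s_1$&$p_2,q_1$\\
$s_3$: $q_3\ p_3$&$l_3$: $s_3\ s_4$&$p_3,q_4$\\
$s_4$: $q_4\ p_4$&$l_4$: $s_4\ s_3$&$p_4,q_3$\\
$s_5$: $q_5\ p_5$&$l_5$: $s_5\ s_6$&$p_5,q_6$\\
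$s_6$: $q_6\ p_6$&$l_6$: $s_6\ s_5$&$p_6,q_5$\\
&$l_7$: $s_1\ s_3\ s_5$&$p_1,p_3,q_5$\\
\hline
\end{tabular}
\caption{An instance with shared projects}
\label{fig:example}
\end{figure}

\noindent In a stable matching, the two students of each group both receive their first choices or both receive their second choices. If $\alpha$ and $\beta$ receive their first choices, then $l_7$ offers $q_5$, so $\gamma$ does too. There are no other restrictions. The stable matchings thus correspond to the seven subsets of $\{\alpha,\beta,\gamma\}$ other than $\{\alpha,\beta\}$. These form a lattice that is not distributive.

\subsection{Dominance relation}
\label{sect:dominance}

\noindent A set of pairs is an \emph{upper set} if, along with $(s,p)$, it contains every pair $(s,p')$ such that $s$ prefers $p'$ to $p$. For an assignment $M$, let $A(M)$ be the upper set of all pairs $(s,p)$ such that $s$ likes $p$ at least as much as her assignment in $M$.

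\medskip
\noindent A pair dominated by $M$ lies in $A(M)$ if and only if it lies in $M$. By induction along a run, we obtain the following fact.
\begin{quote}
$(\ast)$ If $M$ dominates all offers in a lecturer's run against $M$, or all offers in his run against $A(M)$, then these two runs coincide.
\end{quote}

\begin{definition}[Monotone lecturer]
A lecturer is \emph{monotone} if the following holds for all upper sets $A'\subseteq A$. Whenever he offers $(s,p)$ against $A$, he offers $s$ either $p$ or a project that she prefers to $p$ against $A'$.
\end{definition}

\begin{proposition}
\label{prop:monotone}
Quota lecturers and substitutable lecturers are monotone.
\end{proposition}

\begin{proof}
For a substitutable lecturer, shrinking $A$ can only lengthen the part of each list that is offered.

For a quota lecturer, compare the runs against $A$ and $A'$, student by student. Once $d_l$ offers have been accepted against $A$, that run makes no further offers. Until then, we claim that no project has more acceptances against $A'$ than against $A$. This suffices, since every project that is open against $A$ is then open against $A'$.

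Assume that the claim holds before $s$, and that $s$ accepts $p$ against $A'$. If $p$ is not open against $A$, then it already has $c_{l,p}$ acceptances there. If it is open, then it is the best open project for $s$ in that run too, and she accepts it because $A'\subseteq A$. In both cases the claim is preserved.
\end{proof}

\noindent The next proposition follows the fixed point approach of \cite{Fleiner}.

\begin{proposition}
If all lecturers are monotone, then $\mathcal M$ is a non-empty lattice under dominance.
\end{proposition}

\begin{proof}
Under dominance, the assignments form a product of finite chains. Let $\Phi(y)$ assign each student her best offer, if any, in the runs against $A(y)$. If $y'$ dominates $y$, then $A(y')\subseteq A(y)$, so $\Phi(y')$ dominates $\Phi(y)$. By $(\ast)$, the fixed points of $\Phi$ are the stable matchings. By Tarski's theorem \cite{Tarski}, the fixed points of an order-preserving map on a finite lattice form a non-empty lattice.
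\end{proof}

\section{Structural Properties of Stable Matchings}
\label{sect:structure}

\noindent Lemmas~\ref{lem:step} and~\ref{lem:propagate} show that an assignment which avoids certain refused offers must dominate many other offers. Lemma~\ref{lem:setpair} turns such a statement into a bound on the number of assignments. Lemma~\ref{lem:coding} gives a second counting tool, which does not need monotonicity.

\medskip
\noindent Given an assignment $y$ and a sequence of offers, we call an offer $(s,p)$ a \emph{record over $y$} if $s$ prefers $p$ to her assignment in $y$ and to every project offered to her earlier. When $y$ is empty, we simply call it a \emph{record}. We use the following observation twice.
\begin{quote}
$(\ast\ast)$ Suppose that fixed runs of some lecturers are concatenated in a uniformly random order. Then the $i$th run gives a fixed student a record with probability at most $1/i$.
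\end{quote}
Indeed, among any $i$ runs, at most one makes her a strictly better offer than all the others.

\begin{lemma}
\label{lem:step}
Let $l$ be monotone, and let $e_1,\dots,e_j$ be the first $j$ offers in some run of $l$. Suppose that $M'$ respects $l$, dominates $e_1,\dots,e_{j-1}$, and contains none of the refused offers among $e_1,\dots,e_{j-1}$. Then $M'$ dominates $e_j$.
\end{lemma}

\begin{proof}
Let $A$ be the smallest upper set that contains $A(M')$ and the accepted offers among $e_1,\dots,e_{j-1}$. A refused offer $e_i$ with $i<j$ is dominated by $M'$ and is not in $M'$, so it is not in $A(M')$. The offers go to distinct students, so $e_i\notin A$. Hence the run against $A$ begins with $e_1,\dots,e_j$.

By monotonicity, the run against $A(M')$ makes an offer at least as good as $e_j$ to the same student. By $(\ast)$, this is the run against $M'$, so $M'$ dominates that offer.
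\end{proof}

\begin{lemma}
\label{lem:propagate}
Let $M$ and $M'$ respect the monotone lecturers $l_1,\dots,l_j$, and let $y$ be an assignment dominated by $M'$. Concatenate the runs of $l_1,\dots,l_j$ against $M$, and let $R$ be the set of records over $y$. If $M'$ is disjoint from $(R\cup y)\setminus M$, then $M'$ dominates every offer in these runs.
\end{lemma}

\begin{proof}
We use induction along the sequence. Consider an offer $e$ of a lecturer $l$, and assume that $M'$ dominates all earlier offers. By Lemma~\ref{lem:step}, it suffices to show that $M'$ contains no earlier refused offer of $l$.

Suppose that $(s,p)\in M'$ is such an offer. Then $(s,p)\notin M$. Since $M'$ dominates $y$ and all offers before $e$, neither $y(s)$ nor any of these offers is better for $s$ than $p$. Hence either $(s,p)\in y$, or the first occurrence of $(s,p)$ is a record over $y$. Thus $(s,p)\in(R\cup y)\setminus M$, a contradiction.
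\end{proof}

\noindent The next lemma is an instance of Tuza's set-pair inequality \cite{Tuza}. We include its short proof.

\begin{lemma}
\label{lem:setpair}
Let $\mathcal F$ be a set of assignments and let $x>0$. Suppose that each $M\in\mathcal F$ has a set $X_M$ of at most $xn$ pairs, disjoint from $M$, such that every $M'\in\mathcal F$ disjoint from $X_M$ dominates $M$. Then $|\mathcal F|\le(e(1+x))^n$.
\end{lemma}

\begin{proof}
Put each pair into a random set $W$ independently with probability $\varepsilon=1/(1+x)$. The event that $M\subseteq W$ and $X_M\cap W=\emptyset$ has probability at least $\varepsilon^n(1-\varepsilon)^{xn}\ge(e(1+x))^{-n}$. If this event occurs for both $M$ and $M'$, then each of them dominates the other, so $M=M'$. The events are therefore disjoint.
\end{proof}

\noindent For the second tool, consider a $k$-shared instance and fix $\theta\in\{1/k,1\}$. Put
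\[
L=1+\ln(k\theta),\qquad q(t)=\frac{\min\{kt,1\}}{2L}.
\]
Give the lecturers independent uniform times $t_l\in[0,1]$. Let $M$ respect all lecturers. The \emph{transcript} of $M$ is the concatenation, in order of time, of the runs against $M$ of the lecturers with $t_l\le\theta$, including the answers. Its \emph{weight} $w(M)$ is a product over its records. A record made by $l$ contributes $q(t_l)$ if it is accepted, and $1-q(t_l)$ if it is refused.

\begin{lemma}
\label{lem:coding}
For arbitrary offer rules, the following hold.
\begin{enumerate}[label=(\alph*)]
\item For fixed distinct times, the weights of the distinct transcripts sum to at most $1$.
\item If $M$ respects all lecturers, then $\mathbb E[-\ln w(M)]\le n(2+\ln(2L))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Run the lecturers with $t_l\le\theta$ in order of time, and answer as follows. Accept a record made by $l$ with probability $q(t_l)$. If an offer equals the student's best earlier offer, then repeat her answer to it. Refuse all other offers. An assignment that respects all lecturers answers non-records in exactly this way. Hence each transcript is produced with probability equal to its weight.

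\medskip
\noindent(b) The runs against $M$ do not depend on the times. Fix a student $s$, and list the lecturers who make her an offer as $l_1,l_2,\dots$, with better offers first. The offer of $l_i$ can be a record only if $l_i$ is earlier than $l_1,\dots,l_{i-1}$. Given $t_{l_i}=t$, this has probability $(1-t)^{i-1}$. Also $-\ln(1-q)\le2q$ for $q\le1/2$. So the expected contribution of her refused records to $-\ln w(M)$ is at most
\[
\int_0^\theta 2q(t)\sum_{i\ge1}(1-t)^{i-1}\,dt
=\frac1L\int_0^\theta\frac{\min\{kt,1\}}{t}\,dt=1.
\]
She accepts at most one record. If any lecturer offers her $M(s)$, this record can only occur at the earliest time $T$ of such a lecturer. There are at most $k$ of these lecturers, so $T$ has density at most $k$. The expected contribution of the accepted record is therefore at most
\[
\ln(2L)+\int_0^{1/k}k\ln\frac1{kt}\,dt=\ln(2L)+1.
\]
Summing over the students proves (b).
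\end{proof}

\section{Upper Bounds on the Number of Stable Matchings}
\label{sect:upper}

\noindent Theorems~\ref{thm:logk} and~\ref{thm:logn} follow quickly from Section~\ref{sect:structure}. The stronger bound for quota lecturers, Theorem~\ref{thm:loglog}, combines both arguments with the capacity structure of {\sc spa-s}.

\begin{theorem}
\label{thm:logk}
A $k$-shared instance with arbitrary offer rules has at most $(2e^2(1+\ln k))^n$ stable matchings.
\end{theorem}

\begin{proof}
Take $\theta=1$. A stable matching is the set of accepted offers in its transcript, so distinct stable matchings have distinct transcripts. By Lemma~\ref{lem:coding} and Jensen's inequality,
\[
1\ge\sum_{M\in\mathcal M}\mathbb E[w(M)]\ge|\mathcal M|\,(2e^2(1+\ln k))^{-n}.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:logn}
An instance with monotone lecturers has at most $(e(2+\ln n))^n$ stable matchings, however many lecturers share each project.
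\end{theorem}

\begin{proof}
Let $M$ be stable. For each pair of $M$, choose a lecturer who offers it against $M$. This gives at most $n$ lecturers. By $(\ast\ast)$, their runs can be ordered so that the set $R$ of records has size at most $n\sum_{i=1}^n1/i\le n(1+\ln n)$.

Put $X_M=R\setminus M$. By Lemma~\ref{lem:propagate} with $y$ empty, any stable matching disjoint from $X_M$ dominates all offers in these runs, and hence dominates $M$. Now apply Lemma~\ref{lem:setpair} with $x=1+\ln n$.
\end{proof}

\noindent To do better for quota lecturers, we save the first $n/\log k$ terms of the harmonic sum. The next lemma shows that, at a cost of $O(n)$ bits, we can identify the corresponding lecturers and say how far down their rankings they reach.

\begin{lemma}
\label{lem:cutoff}
Let $\mathcal L$ be a $k$-shared family of quota lecturers, where $k\ge2$. Let $\mathcal F$ be a non-empty set of assignments that respect all of them. Then there exist
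\begin{itemize}
\item a set $\mathcal G\subseteq\mathcal F$ with $|\mathcal G|\ge2^{-40n}|\mathcal F|$,
\item an assignment $b$ dominated by every member of $\mathcal G$, and
\item a set $\mathcal N\subseteq\mathcal L$, with a student $u_l$ for each $l\in\mathcal N$,
\end{itemize}
such that every $M\in\mathcal G$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Each $l\in\mathcal N$ makes an offer to $u_l$ against $M$.
\item Let $y_M$ give each student $s$ the best of $b(s)$ and the offers made to her against $M$ by those $l\in\mathcal N$ who rank her no lower than $u_l$. There is a set $X_M$ of at most $n(2+\ln\log k)$ pairs, disjoint from $M$, such that every $M'\in\mathcal F$ that dominates $y_M$ and is disjoint from $X_M$ dominates all offers made by $\mathcal L$ against $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
We pass to smaller subsets of $\mathcal F$ in several steps.

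\medskip
\noindent\textbf{Step 1: A common lower bound.} Take $\theta=1/k$ in Lemma~\ref{lem:coding}, so that $L=1$. For $M\in\mathcal F$, let $b$ give each student her best offer in the transcript of $M$, if she has one. Call any offer $(s,p)$ \emph{live} if $s$ prefers $p$ to her assignment in $b$.

List all lecturers who make $s$ an offer against $M$, with better offers first. The $i$th offer can be live only if the first $i$ lecturers all have time greater than $1/k$. So the expected total number of live offers against $M$ is at most $n\sum_{i\ge1}(1-1/k)^i\le nk$. Moreover, $\mathbb E[-\ln w(M)]\le3n$. By Markov's inequality, with probability at least $1/2$ there are at most $4nk$ live offers and $w(M)\ge e^{-12n}$.

Fix times for which this holds for at least half of $\mathcal F$. By Lemma~\ref{lem:coding}(a), these assignments have at most $e^{12n}$ different transcripts. Keep those with the most frequent one, and call this set $\mathcal F_1$. Then
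\[
|\mathcal F_1|\ge\tfrac12e^{-12n}|\mathcal F|\ge2^{-19n}|\mathcal F|.
\]
All members of $\mathcal F_1$ have the same $b$ and dominate it. Each student accepts at most $k$ offers, so against any member of $\mathcal F_1$ at most $5nk$ offers are live or accepted.

\medskip
\noindent\textbf{Step 2: Few lecturers make live offers.} Fix $M_0\in\mathcal F_1$, and let $\mathcal L_0$ be the set of lecturers who make a live or accepted offer against $M_0$. Then $|\mathcal L_0|\le5nk$. For any other lecturer, the run against $M_0$ is his run against the empty set, and it has no live offer. By monotonicity and $(\ast)$, he makes no live offer against any member of $\mathcal F_1$.

\medskip
\noindent\textbf{Step 3: Choosing $\mathcal N$.} Let $M\in\mathcal F_1$. For each student with a live offer, choose a lecturer who makes her best offer. Call these lecturers the \emph{witnesses} of $M$. There are at most $n$ of them, and they lie in $\mathcal L_0$.

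Let $r=\lfloor n/\log k\rfloor$. By $(\ast\ast)$, we can order the witnesses so that those in positions after $r$ make at most
\begin{equation}
\label{eq:records}
n\sum_{i=r+1}^{n}\frac1i\le n(1+\ln\log k)
\end{equation}
records in total. Let $\mathcal N$ consist of the first $r$ witnesses, or all of them if there are fewer. For $l\in\mathcal N$, let $a_l\ge1$ be the number of his offers against $M$ that are live or accepted. Then $\sum_{l\in\mathcal N}a_l\le5nk$.

Put $K=\sum_{j=0}^r\binom{5nk}{j}$. If $r=0$, then $K=1$. Otherwise, since $r\le n$ and $k^r\le2^n$,
\[
K\le k^r(5en/r)^r\le2^n(5e)^n\le2^{5n}.
\]
There are at most $K$ possibilities for $\mathcal N$, and for each of them at most $K$ possibilities for $(a_l)_{l\in\mathcal N}$. Hence there is a set $\mathcal F_2\subseteq\mathcal F_1$ with $|\mathcal F_2|\ge K^{-2}|\mathcal F_1|$ on which these data are constant.

\medskip
\noindent\textbf{Step 4: Choosing the students $u_l$.} For $l\in\mathcal N$, let $U_l$ be the set of students who receive a live offer from $l$ against at least one member of $\mathcal F_2$. We claim that
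\begin{equation}
\label{eq:candidates}
|U_l|\le a_l(a_l+1).
\end{equation}
Choose $M^*\in\mathcal F_2$ against which the lowest-ranked student of $U_l$ receives a live offer from $l$. In this run, $l$ has not reached his capacity $d_l$ when he visits any student of $U_l$. Let $P^*$ be the set of projects $p$ that reach their capacity $c_{l,p}$ in this run. Then $|P^*|\le a_l$. Suppose that $u$ receives the live offer $(u,p)$ from $l$ against some member of $\mathcal F_2$.
\begin{enumerate}[label=(\roman*)]
\item If $p\notin P^*$, then $p$ is open at $u$ against $M^*$. So $u$ receives a live offer from $l$ against $M^*$. This accounts for at most $a_l$ students altogether.
\item If $p\in P^*$, let $v$ be the lowest-ranked student to whom $l$ makes a live offer of $p$ against any member of $\mathcal F_2$, say against $M_p$. In that run $p$ is open at $v$, and therefore at $u$. So $u$ receives a live offer from $l$ against $M_p$. This accounts for at most $a_l$ students for each $p\in P^*$.
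\end{enumerate}
This proves \eqref{eq:candidates}.

For $M\in\mathcal F_2$ and $l\in\mathcal N$, let $u_l\in U_l$ be the last student who receives a live offer from $l$ against $M$. If $j=|\mathcal N|\ge1$, then $\prod_l a_l\le(5nk/j)^j\le\binom{5nk}{j}\le K$. By \eqref{eq:candidates}, there are at most $\prod_l2a_l^2\le2^nK^2$ possibilities for $(u_l)_{l\in\mathcal N}$. Let $\mathcal G$ consist of the members of $\mathcal F_2$ with the most frequent one. Then (a) holds, and
\[
|\mathcal G|\ge2^{-n}K^{-4}\,2^{-19n}|\mathcal F|\ge2^{-40n}|\mathcal F|.
\]

\noindent\textbf{Step 5: The sets $X_M$.} Let $M\in\mathcal G$. The offers of $l\in\mathcal N$ after $u_l$ are not live, so $y_M$ dominates all offers made by $\mathcal N$ against $M$. Concatenate the runs of the remaining witnesses in the order from Step 3, and let $R$ be the set of records over $y_M$. Each of them is counted in \eqref{eq:records}. Hence $X_M=(R\cup y_M)\setminus M$ has the required size.

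Let $M'$ be as in (b). By Lemma~\ref{lem:propagate}, it dominates the offers of the remaining witnesses. Since it dominates $y_M$, it also dominates $b$ and the offers of $\mathcal N$. A live offer to a student is no better than the offer of her witness, and any other offer is dominated by $b$. This proves (b).
\end{proof}

\noindent Knowing $u_l$ does not tell us which offers $l$ makes, because we do not know which of his projects fill up. However, it makes his overall capacity irrelevant down to $u_l$. We can therefore split him into one lecturer for each project and apply the lemma again.

\begin{theorem}
\label{thm:loglog}
For $k\ge2$, a $k$-shared instance with quota lecturers has at most $\bigl(2^{80}e\,(5+2\ln\log k)\bigr)^n$ stable matchings.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cutoff} with $\mathcal F=\mathcal M$, obtaining $\mathcal G$, $b$, $\mathcal N$, $u_l$, $y_M$ and $X_M$. For $l\in\mathcal N$ and $p\in P_l$, define a quota lecturer $h_{l,p}$. His only project is $p$, both his capacities equal $c_{l,p}$, and his ranking is that of $l$ cut off after $u_l$. These lecturers form a $k$-shared family $\mathcal H$.

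Let $M\in\mathcal G$. We claim that, at each student down to $u_l$, the lecturers $h_{l,p}$ and $l$ have the same number of acceptances of $p$ against $M$. Assume this when they visit $s$. By Lemma~\ref{lem:cutoff}(a), $l$ has not reached $d_l$, so $h_{l,p}$ offers $(s,p)$ exactly when $p$ is acceptable to $s$ and open for $l$. In that case $l$ makes $s$ an offer at least as good as $p$, and $M$ dominates that offer. Consequently $M$ dominates $(s,p)$, and if $M(s)=p$, then $l$ offers $p$ as well. Conversely, if $l$ offers $(s,p)$, then so does $h_{l,p}$. This proves the claim, and it also shows that
\begin{enumerate}[label=(\roman*)]
\item $M$ respects every lecturer of $\mathcal H$; and
\item against $M$, every offer of $l\in\mathcal N$ down to $u_l$ is also made by a lecturer of $\mathcal H$.
\end{enumerate}

By (i), we can apply Lemma~\ref{lem:cutoff} to $\mathcal H$ and $\mathcal G$. Denote the results by $\mathcal G'$, $b'$, $\mathcal N'$, $u'_h$, $y'_M$ and $X'_M$. A lecturer $h\in\mathcal N'$ has only one project, and he offers it to $u'_h$. So he offers it to every student above $u'_h$ who finds it acceptable. Hence $y'_M$ is the same assignment $y'$ for all $M\in\mathcal G'$, and every member of $\mathcal G'$ dominates $y'$.

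Now let $M,M'\in\mathcal G'$, with $M'$ disjoint from $X_M\cup X'_M$. By the second application of the lemma, $M'$ dominates all offers made by $\mathcal H$ against $M$. It also dominates $b$, so by (ii) it dominates $y_M$. By the first application, $M'$ dominates all offers of the original lecturers against $M$. Since $M$ is stable, $M'$ dominates $M$.

Lemma~\ref{lem:setpair} with $x=4+2\ln\log k$ gives $|\mathcal G'|\le(e(5+2\ln\log k))^n$. Finally, $|\mathcal M|\le2^{80n}|\mathcal G'|$.
\end{proof}

\section{The Upper Bounds Are Tight up to a Constant in the Base}
\label{sect:lower}

\noindent Both lower bounds come from one construction, given in Lemma~\ref{lem:construction}. We then deduce the main result, Theorem~\ref{thm:main}.

\begin{definition}[Layered instance}
In a \emph{layered instance}, each student $u$ has finitely many projects, acceptable only to her. They are numbered by \emph{levels} $1,2,\dots$, and she prefers higher levels. We write $(u,j)$ for her pair of level $j$. Each lecturer $l$ is substitutable. He is given by a level $j_l(u)$ for each student $u$, and by a family of lists of distinct pairs of the form $(u,j_l(u))$.
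\end{definition}

\noindent We will divide the students into blocks and choose one student in each block to stay at level $1$. The others take part in smaller instances at higher levels. A lecturer must avoid offering a higher level to a chosen student, and he cannot ask her first, as he has only one offer for her. Instead he asks the students of other blocks, and locates her approximately by means of parity constraints. Most students are told apart from the chosen one by the first few bits of her position. This keeps both the number of constraints and the shrinkage of the instances small.

\begin{lemma}
\label{lem:construction}
For every $N\ge1$ there is a layered instance $I_N$ with $4^N$ students, at most $4^N$ lecturers and at least $(N/32)^{4^N}$ stable matchings.
\end{lemma}

\begin{proof}
Every $I_N$ has a \emph{basic lecturer}, whose lists are the single pairs $(u,1)$. He always offers level $1$ to every student. For $N\le32$ we use no other lecturer, and there is one stable matching, as required.

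Let $N>32$, and assume that the smaller instances have been constructed. Put $r=\lfloor\log N\rfloor-1$ and $B=4^N/2^r$. Note that $1\le r\le N/2$ and that $2^r$ divides $B$.

\medskip
\noindent\textbf{Students.} The students are written $(\beta,x)$, with a \emph{block} $\beta\in\{0,\dots,B-1\}$ and a \emph{position} $x\in\{0,1\}^r$. A \emph{selection} $z$ specifies a position $z_\beta$ in every block. We call $z$ \emph{admissible} if
\begin{equation}
\label{eq:parity}
\sum_{\beta=a2^i}^{(a+1)2^i-1}z_\beta[i]\equiv0\pmod 2
\qquad(1\le i\le r,\quad 0\le a<B/2^i),
\end{equation}
where $z_\beta[i]$ is the $i$th bit of $z_\beta$. These are fewer than $B$ homogeneous linear equations in $rB$ bits. Hence there are at least $2^{(r-1)B}$ admissible selections.

\medskip
\noindent\textbf{Smaller instances.} For $1\le i\le r$ and $0\le\rho<2^i$, let
\[
V_{i,\rho}=\{\beta:\beta\equiv\rho\!\!\pmod{2^i}\}\times\{0,1\}^{r-i}.
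\]
This set has $4^{N-i}$ elements. Let $I_{i,\rho}$ be a copy of $I_{N-i}$ with $V_{i,\rho}$ as its set of students. For a selection $z$, map $(\beta,v)\in V_{i,\rho}$ to the student
\[
\varphi_z(\beta,v)=\bigl(\beta,\ (z_\beta[1],\dots,z_\beta[i-1],\,1-z_\beta[i],\,v)\bigr)
\]
of $I_N$. A position $x\ne z_\beta$ differs from $z_\beta$ for the first time at a unique bit. So $\varphi_z$ is a bijection from the disjoint union of the sets $V_{i,\rho}$ to the students not selected by $z$.

\medskip
\noindent\textbf{Lecturers.} For each lecturer $l$ of each $I_{i,\rho}$, create a lecturer $\hat l$ of $I_N$. His level for $(\beta,x)$ is $1$ if $\beta\not\equiv\rho\pmod{2^i}$. Otherwise it is $1+j_l(\beta,v)$, where $v$ consists of the last $r-i$ bits of $x$. For each admissible $z$ and each list $\Lambda$ of $l$, give $\hat l$ a list with the following two parts:
\begin{enumerate}[label=(\arabic*)]
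\item the level-$1$ pairs of all students $(\beta,x)$ with $\beta\not\equiv\rho\pmod{2^i}$ and $x\ne z_\beta$, in any order; followed by
\item the list $\Lambda$, with each pair $(u,j)$ replaced by $(\varphi_z(u),j+1)$.
\end{enumerate}
The students in this list are distinct, and their levels are those specified for $\hat l$. Including the basic lecturer, the number of lecturers is at most
\[
1+\sum_{i=1}^r2^i4^{N-i}=1+4^N(1-2^{-r})\le4^N.
\]

\noindent\textbf{Stable matchings.} Choose an admissible selection $z'$ and a stable matching $M_{i,\rho}$ of each $I_{i,\rho}$. Let $M$ give level $1$ to the students selected by $z'$, and let it contain $(\varphi_{z'}(u),j+1)$ for each $(u,j)\in M_{i,\rho}$. The students at level $1$ determine $z'$, so different choices give different assignments. We show that $M$ is stable.

Every student is assigned, so $M$ dominates all offers of level $1$. Consider the list of $\hat l$ built from $z$ and $\Lambda$, where $l$ belongs to $I_{i,\rho}$. Suppose that the run against $M$ reaches its second part. Then no student in the first part has level $1$, so
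\[
z'_\beta=z_\beta\qquad\text{for all }\beta\not\equiv\rho\pmod{2^i}.
\]
Now let $\beta\equiv\rho\pmod{2^i}$ and $i'\le i$. The equation in \eqref{eq:parity} that involves bit $i'$ of block $\beta$ involves no other block congruent to $\rho$ modulo $2^i$. Both selections satisfy it, so $z'_\beta[i']=z_\beta[i']$. Therefore $\varphi_z=\varphi_{z'}$ on $V_{i,\rho}$. The second part of the list thus runs against $M$ exactly as $\Lambda$ runs against $M_{i,\rho}$, with all levels raised by one. Since $M_{i,\rho}$ is stable, $M$ dominates the offers in this part. Hence $M$ respects all lecturers.

The level-$1$ pairs of $M$ are offered by the basic lecturer. Any other pair of $M$ comes from a pair of some $M_{i,\rho}$, which is offered through some list $\Lambda$. In the list built from $z'$ and $\Lambda$, the whole first part is refused, and the second part offers the required pair. So $M$ is stable.

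\medskip
\noindent\textbf{Counting.} Let $f_N$ be the logarithm of the number of stable matchings of $I_N$, divided by $4^N$. We have shown that
\[
f_N\ge2^{-r}(r-1)+\sum_{i=1}^r2^{-i}f_{N-i}.
\]
By induction, and because $\log(1-t)\ge-2t$ for $0\le t\le1/2$, we have $f_{N-i}\ge\log N-5-2i/N$. Also $r-1\ge\log N-3$ and $\sum_i i2^{-i}\le2$. Therefore
\[
\begin{aligned}
f_N&\ge2^{-r}(\log N-3)+(1-2^{-r})(\log N-5)-\frac4N\\
&=\log N-5+2^{1-r}-\frac4N.
\end{aligned}
\]
Since $2^r\le N/2$, this is at least $\log N-5$, which completes the induction.
\end{proof}

\begin{theorem}
\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $n\ge2$ and $k\ge4$,
\[
\begin{aligned}
\bigl(c\min\{\log\log k,\log n\}\bigr)^n&\le Q(n,k)\le\bigl(C\min\{\log\log k,\log n\}\bigr)^n,\\
\bigl(c\min\{\log k,\log n\}\bigr)^n&\le S(n,k)\le\bigl(C\min\{\log k,\log n\}\bigr)^n.
\end{aligned}
\]
The lower bound on $Q(n,k)$ holds even if all capacities are one and every project is acceptable to only one student. The upper bound on $S(n,k)$ holds for all monotone lecturers.
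\end{theorem}

\begin{proof}
The upper bounds follow from Proposition~\ref{prop:monotone} and Theorems~\ref{thm:logk}, \ref{thm:logn} and~\ref{thm:loglog}.

For the lower bounds, let $x$ denote the relevant minimum, and take $c=1/512$. If $x\le512$, then one stable matching suffices. Otherwise put $N=\lfloor x/4\rfloor$ and $\nu=4^N$, so that $\nu^2\le2^x\le n$. Take $\lfloor n/\nu\rfloor$ disjoint copies of $I_N$, and give the remaining students empty preference lists. Since $(N/32)^\nu\le2^{\nu^2}\le2^n$, the number of stable matchings is at least
\[
(N/32)^{n-\nu}\ge(N/64)^n\ge(x/512)^n.
\]
It remains to check the amount of sharing.

\medskip
\noindent\textbf{Substitutable lecturers.} Here $x\le\log k$. Each project belongs only to lecturers of its own copy, and there are at most $\nu\le k$ of them.

\medskip
\noindent\textbf{Quota lecturers.} Here $x\le\log\log k$. Replace every list of every lecturer by a quota lecturer with all capacities one. His projects are those in the list, and he ranks the students in the order of the list. He offers the pairs of the list in turn until one is accepted. So the set of offers against any assignment is unchanged, and the stable matchings are the same. Each copy has at most $\nu(\nu+1)^\nu\le2^{\nu^2}\le k$ lists, so the new instance is $k$-shared.
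\end{proof}

\noindent Taking $k=n$, the last construction uses at most $n^2$ lecturers. Thus, with at most $n^2$ quota lecturers and no restriction on sharing, the maximum number of stable matchings is $\Theta(\log\log n)^n$.

\subsection{Example}

\noindent We finish by showing that Theorem~\ref{thm:logn} needs monotonicity. Let all students rank the projects in the order $p_n,p_{n-1},\dots,p_1$. For each ordering $\sigma$ of the students, create a lecturer who offers $(\sigma(1),p_1)$, $(\sigma(2),p_2)$, and so on, and who stops at the first \emph{refusal}.

\medskip
\noindent For an ordering $\tau$, let $M_\tau=\{(\tau(i),p_i):1\le i\le n\}$. Lecturer $\tau$ offers every pair of $M_\tau$. Lecturer $\sigma$ offers $(\sigma(i),p_i)$ against $M_\tau$ only if $\sigma$ and $\tau$ agree in their first $i-1$ places. In that case $\sigma(i)$ is assigned some $p_j$ with $j\ge i$. Hence all $n!$ assignments $M_\tau$ are stable.

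\section{Conclusion and Open Problems}
\label{sect:conclusion}

\noindent We have determined, up to a constant factor in the base, how large the lattice of stable matchings can be when lecturers share projects and one offer suffices for admission. The base grows like $\log\log k$ for the lecturers of {\sc spa-s}, and like $\log k$ for substitutable lecturers. In both cases it stops growing at order $\log n$.

\medskip
\noindent Several questions remain. Our constants are far apart, and the construction exceeds the known bounds for {\sc sm} only for very large $n$ and $k$. We do not know whether two lecturers per project already give a larger exponential rate than in {\sc sm}. Next, a quota lecturer is governed by a laminar matroid with two levels, and the proof of Theorem~\ref{thm:loglog} removes these levels one at a time. It is open whether the $\log\log k$ bound holds when each lecturer has an arbitrary matroid constraint. Finally, the lattice need not be distributive, so the meta-rotations of \cite{Meta} do not carry over directly. Can the stable matchings of an instance with quota lecturers and shared projects be listed with polynomial delay?

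\end{document}
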